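\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\J}{\mathrm{J}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Consistency of Deception Equilibria under Private Observation in Three-Party Stackelberg Games}
\author{Claude}
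\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deception Stackelberg equilibrium (DSE) among a defender, an insider, and attackers presumes that every follower sees the defender's action. Existing theorems determine when it survives if no follower does, that is, when it is a hyper Nash equilibrium (HNE). We determine when it survives every common-prior structure in which each follower privately either sees the action or misses it. Strategies range over polytopes, the deception set is arbitrary, the insider's utility is linear in its action, and the attackers' game is smooth and strongly monotone. At a regular DSE (no insider tie, strict complementarity), the marginal effects of all observation structures span a space generated by the weights of influence walks added to those of their reversals. If the defender's action is also interior, this gives a necessary and sufficient condition for first-order consistency that can be tested in polynomial time. The same condition characterizes exact consistency when, in addition, derivatives are Lipschitz, attackers are weakly coupled, and the defender's utility is sufficiently concave. For an arbitrary DSE we give an exact, infinite-dimensional dual criterion. No algorithm can replace it: with vector-valued attackers, consistency is undecidable once interiority or either regularity condition is dropped.
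\end{abstract}

\begin{IEEEkeywords}
Three-party game; Deception Stackelberg equilibrium; Hyper Nash equilibrium; Private observation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{defender} of a power grid or a wireless link often faces outside attackers together with an insider. In the leader--follower description of this conflict, the defender commits to an action and may also announce a false value of a system parameter. The insider and the attackers then respond. The resulting solution is the deception Stackelberg equilibrium (DSE) \cite{XXH,CCH}.

The announcement is public, but the action may be hard to monitor. If it goes unseen, the defender may prefer another action, and the DSE is no longer self-enforcing. Xin, Xu, and Hong \cite[Theorem 3.1]{XXH} gave a necessary and sufficient condition for a DSE to remain an equilibrium when \emph{no} follower sees the action, that is, to be a hyper Nash equilibrium (HNE). They assume scalar strategies, a finite deception set, and local monotonicity of the defender's reduced utility. They name polyhedral constraints and compact convex deception sets as future work.

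In many systems, observation lies between these two extremes. Some attackers complete their reconnaissance, others fail, and none is sure who has succeeded. The extremes do not control these cases, because reactions that cancel when everyone observes need not cancel otherwise. Even checking every subset of observers is insufficient (Section V-A). We therefore seek conditions under which a DSE remains an equilibrium for all such observation structures at once.

\subsection{Contributions}
For a set $S$ of followers, we call a DSE \emph{$S$-consistent} if it remains an equilibrium under every common-prior structure in which only members of $S$ can see the action. Being an HNE is the weakest case, $S=\emptyset$. We keep the linear insider and the smooth, strongly monotone attacker game of \cite{XXH}, and allow polytopes and any deception set.
\begin{enumerate}
\item At a regular DSE, we compute the span of the marginal effects of all observation structures (Theorem~\ref{main}). At an interior action this yields a finite necessary and sufficient condition for first-order $S$-consistency. Under smoothness, weak coupling, and curvature conditions, it characterizes exact $S$-consistency. For scalar attackers it is a reachability condition in a graph.
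\item For every DSE, including those at boundaries and insider ties, we characterize exact $S$-consistency by multiplier functions (Theorem~\ref{dual}).
\item We test the finite condition in polynomial time (Theorem~\ref{alg}). With 19 attackers of dimension at most six, dropping interiority, either regularity condition, or the curvature condition makes exact consistency undecidable. With scalar attackers the boundary case is coNP-hard (Theorem~\ref{hard}).
\end{enumerate}

\subsection{Related work}
The coincidence of Stackelberg and Nash strategies was studied for security games in \cite{KYKCT}, for hypergames in \cite{CCH}, and for three scalar players with smooth best responses in \cite{XCCHQ}. The last paper also lets the middle player's utility depend on the bottom player, which neither \cite{XXH} nor we allow. These works compare full observation with none. Noisy or uncertain observation by one follower appears in \cite{Bag,KCP}, and higher-order uncertainty about observability in two-player games appears in \cite{PZ}. We know of no earlier version of Theorem~\ref{main} or Theorem~\ref{hard}.

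Several of our tools are borrowed. Bayesian equilibria are treated as variational inequalities in \cite{Ui}, and linear network games are expanded in iterated expectations in \cite{GM}. Our chain structures resemble Rubinstein's electronic mail game \cite{Rub}, and the use of interpolation to gain integrability goes back to Meyers \cite{Mey}. The word-length bound and Algorithm 1 adapt the zero test for weighted automata \cite{Sch,Tze}. The encoding of Post's problem by such automata is classical \cite{BC}. Theorem~\ref{dual} adapts the duality method for correlated equilibria and information design \cite{HS,SY}, and we claim no novelty for that method.

\section{Three-party Deception Game Model}

Section II-A fixes notation, and Section II-B defines the game and its observation structures.

\subsection{Notation and Preliminaries}
\noindent\textbf{Notation}: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_p$ is the $L^p$ norm of a random vector, and $\J$ denotes a Jacobian. For a closed convex set $K$, we write $\mathbb P_K$ for the projection onto $K$, and $\mathcal T_K$ and $\cN_K$ for its tangent and normal cones.

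\noindent\textbf{Polyhedral projections}: If $K$ is a polyhedron and $\bar u=\mathbb P_K(u)$, then for all sufficiently small $h$,
\begin{equation}\label{proj}
\mathbb P_K(u+h)=\bar u+\mathbb P_{K'}(h),\qquad K'=\mathcal T_K(\bar u)\cap(u-\bar u)^\perp .
\end{equation}
See \cite[Theorem 4.1.1]{FP}.

\subsection{Deception Game Model}
The defender $X$, the insider $Y$, and the attackers $1,\dots,N$ choose $x\in\Omega_x\subset\mathbb R^{n_x}$, $y\in\Omega_y$, and $z_i\in\Omega_i$. These sets are polytopes. By passing to affine hulls, we take them to be full-dimensional. Put $\Omega_z=\prod_i\Omega_i$ and $\Omega=\Omega_x\times\Omega_y\times\Omega_z$.

The defender also announces a parameter $\theta$ from a nonempty set $\Theta$, and the followers believe it. The utilities are
\[
U_X(x,y,z),\qquad U_Y=\langle f_2(x,\theta),y\rangle+f_3(x),\qquad U_{Z_i}(x,y,z,\theta),
\]
where the true parameter is suppressed in $U_X$. The model of \cite{XXH} has intervals as strategy sets and $U_X=B(x)+f_1(y,z)x$. Let $F=\col\{-\nabla_{z_i}U_{Z_i}\}$.

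\begin{assumption}\label{A}
$U_X$ is continuously differentiable near $\Omega$ and concave in $x$. For each $\theta$, $f_2$ is continuous in $x$, $F$ is continuously differentiable near $\Omega$, and $F(x,y,\cdot,\theta)$ is $\mu$-strongly monotone and $\kappa$-Lipschitz on $\Omega_z$.
\end{assumption}

The attackers then have a unique equilibrium $\BR_Z(x,y,\theta)$, which is continuous in $(x,y)$. Let $\BR_Y(x,\theta)$ be the set of maximizers of $U_Y$.

\begin{definition}[\cite{XXH}]
Let $\tilde U_X(x,\theta)$ be the minimum (weak case) or maximum (strong case) of $U_X(x,y,\BR_Z(x,y,\theta))$ over $y\in\BR_Y(x,\theta)$. A weak or strong DSE is a tuple $(x^*,y^*,z^*,\theta^*)$ in which $(x^*,\theta^*)$ maximizes $\tilde U_X$, $y^*$ attains $\tilde U_X(x^*,\theta^*)$, and $z^*=\BR_Z(x^*,y^*,\theta^*)$. It is an HNE if $x^*$ also maximizes $U_X(\cdot,y^*,z^*)$.
\end{definition}

Fix a DSE of either kind, with value $U^*$. Fix also a rule $\phi(x)\in\BR_Y(x,\theta^*)$ that attains $\tilde U_X(x,\theta^*)$ and satisfies $\phi(x^*)=y^*$. As in the definition of an HNE, $\theta^*$ is held fixed, and we drop it from the notation.

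\begin{definition}
An \emph{observation structure} $\cO$ consists of a probability space, an event $E_Y$, and, for each attacker $i$, a sub-$\sigma$-field $\cF_i$ and an event $E_i\in\cF_i$. For $S\subseteq\{Y,1,\dots,N\}$, it is an \emph{$S$-structure} if $E_k=\emptyset$ for all $k\notin S$.
\end{definition}

Follower $k$ sees $x$ on $E_k$. Elsewhere it has no evidence of a deviation and plays its DSE action. The field $\cF_i$ is attacker $i$'s information about who has observed and about what the others know. Any correlation is allowed.

Thus the insider plays $y=\phi(x)$ on $E_Y$ and $y=y^*$ elsewhere. Attacker $i$ chooses from the set $\cZ_i$ of $\cF_i$-measurable, $\Omega_i$-valued random vectors that equal $z_i^*$ off $E_i$. The \emph{response} to $x$ is a Bayesian equilibrium $z\in\cZ=\prod_i\cZ_i$, that is,
\begin{equation}\label{VI}
\E\langle F_i(x,y,z),z_i'-z_i\rangle\ge0\quad\text{for all } i \text{ and } z_i'\in\cZ_i .
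\end{equation}
It is unique by Lemma~\ref{exist}. Set $U^{\cO}(x)=\E\,U_X(x,y,z)$, and let $\bar U_S(x)$ be its supremum over all $S$-structures.

\begin{definition}
The DSE is \emph{$S$-consistent} if $\bar U_S(x)\le U^*$ for all $x\in\Omega_x$. It is \emph{first-order $S$-consistent} if $\bar U_S(x)\le U^*+o(\|x-x^*\|)$ as $x\to x^*$ in $\Omega_x$.
\end{definition}

In the \emph{full} structure everyone always observes, and $U^{\cO}=\tilde U_X$. In the \emph{blind} structure nobody does, and $U^{\cO}=U_X(\cdot,y^*,z^*)$. By concavity, both notions reduce to the HNE property when $S=\emptyset$. Both become stronger as $S$ grows. Like the HNE property, they do not assert uniqueness of equilibrium.

We address two problems:
\begin{enumerate}
\item characterizing $S$-consistency of a weak or strong DSE;
\item determining when it can be verified by an algorithm.
\end{enumerate}

\section{Existence and Consistency of Equilibria}

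We first show that responses are well defined and then state the consistency theorems.

\subsection{Equilibrium existence}
Suppose that $\Theta$ is compact and that $f_2$ and $F$ are jointly continuous. Then the tuples in which all followers best respond form a nonempty compact set, so a strong DSE exists. A weak DSE need not exist \cite{XXH}. Our results apply whenever it does.

Put $\gamma=\mu/\kappa^2$ and $\eta=\sqrt{1-\mu^2/\kappa^2}<1$.

\begin{lemma}\label{exist}
Under Assumption~\ref{A}, the response exists and is unique for every $\cO$ and $x$. It is the fixed point of the $\eta$-contraction $\Phi$ of $\cZ\subset L^2$ given by
\[
\Phi_i(z)=\mathbb P_{\Omega_i}\big(\E[z_i-\gamma F_i(x,y,z)\mid\cF_i]\big)\ \text{ on }E_i,\qquad \Phi_i(z)=z_i^*\ \text{ off }E_i .
\]
Moreover, $U^{\cO}(x^*)=U^*$.
\end{lemma}
\begin{proof}
The set $\cZ$ is closed and convex in $L^2$, and $\Phi(z)=\mathbb P_{\cZ}(z-\gamma F(x,y,z))$. Its fixed points are therefore the solutions of \eqref{VI}. The map $z\mapsto z-\gamma F(x,y,z)$ is pointwise $\eta$-Lipschitz, since $1-2\gamma\mu+\gamma^2\kappa^2=\eta^2$. For $x=x^*$, the constant $z^*$ solves \eqref{VI}.
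\end{proof}

Hence an $S$-consistent DSE gives the defender $U^*$ under every $S$-structure, and no other action gives more.

\subsection{Consistency under private observation}
From now on, derivatives are evaluated at the DSE. Write $F^*=F(x^*,y^*,z^*)$, $T_1=\nabla_xU_X$, and $\cN=\cN_{\Omega_x}(x^*)$.

\begin{definition}
The DSE is \emph{regular} for $S$ if the following hold.
\begin{enumerate}
\item[(R1)] If $Y\in S$, then $\BR_Y(x^*)=\{y^*\}$.
\item[(R2)] For each attacker $i\in S$, $-F_i^*$ lies in the relative interior of $\cN_{\Omega_i}(z_i^*)$.
\end{enumerate}
\end{definition}

Under (R2), the cone $K_i=\mathcal T_{\Omega_i}(z_i^*)\cap(F_i^*)^\perp$ equals the subspace $\cN_{\Omega_i}(z_i^*)^\perp$. Put $K_i=\{0\}$ for $i\notin S$. Let $\cI=\{i:K_i\ne\{0\}\}$ and $n=\sum_i\dim K_i$. For $i,j\in\cI$, let the columns of $Q_i$ be an orthonormal basis of $K_i$, and define
\begin{gather*}
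M_{ij}=Q_i^\top(\J_{z_j}F_i)Q_j,\qquad H_i=Q_i^\top\J_xF_i,\qquad c_i=Q_i^\top\nabla_{z_i}U_X,\\
b_i=-M_{ii}^{-1}H_i,\qquad A_{ij}=-M_{ii}^{-1}M_{ij}\ \ (i\ne j),\qquad A_{ii}=0 .
\end{gather*}
Symbols without indices denote the stacked arrays. Assumption~\ref{A} gives $v^\top Mv\ge\mu\|v\|^2$. The blocks $b_i$, $A_{ij}$, and $c_i$ measure the influence of $X$ on $i$, of $j$ on $i$, and of $i$ on $X$, respectively.

An $S$-structure defines orthogonal projections $\Pi_i\zeta=1_{E_i}\E[\zeta\mid\cF_i]$ of $L^2$. Let $\Pi=\diag(\Pi_i)$. The linearized response to a displacement $d\in\mathbb R^{n_x}$ solves
\begin{equation}\label{lin}
v_i=\Pi_i\Big(b_id+\sum_{j\in\cI}A_{ij}v_j\Big),\qquad i\in\cI .
\end{equation}
Equivalently, $v=\Pi v$ and $\Pi(Mv+Hd)=0$. By the Lax--Milgram lemma, there is a unique solution, and $\|v\|_2\le\|Hd\|/\mu$. Define the \emph{marginal effect} $\tau_{\cO}\in\mathbb R^{n_x}$ by $\langle\tau_{\cO},d\rangle=\E\,c^\top v$. Then
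\[
\|\tau_{\cO}\|\le r:=\|c\|\,\|H\|/\mu .
\]

The next assumption is used only to pass from first-order to exact consistency. Its spectral condition holds for weakly coupled attackers and for every acyclic influence network.

\begin{assumption}\label{B}
$\J F$ and $\nabla_zU_X$ are Lipschitz on $\Omega$, and the matrix $(\|A_{ij}\|)_{i,j\in\cI}$ has spectral radius less than one.
\end{assumption}

A small deviation may cause large responses on rare events, so the linearization has to be justified uniformly over structures. This is done in Appendix~\ref{appA}.

\begin{lemma}\label{expand}
Let Assumption~\ref{A} hold and let the DSE be regular for $S$. Then, with the supremum taken over $S$-structures,
\begin{equation}\label{unif}
\sup_{\cO}\big|U^{\cO}(x)-U_X(x,y^*,z^*)-\langle\tau_{\cO},x-x^*\rangle\big|=o(\|x-x^*\|).
\end{equation}
Under Assumption~\ref{B}, the left side is at most $C_*\|x-x^*\|^2$ on all of $\Omega_x$. The constant $C_*$ does not change when a function of $x$ alone, such as $B(x)$, is added to $U_X$.
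\end{lemma}

A \emph{word} is a sequence $w=(i_1,\dots,i_m)$ in $\cI$, of length $|w|=m\ge1$. Its reversal is $\bar w=(i_m,\dots,i_1)$. Define the weight of a word and the \emph{feedback space} by
\begin{equation}\label{R}
a(w)=\big(c_{i_m}^\top A_{i_mi_{m-1}}\cdots A_{i_2i_1}b_{i_1}\big)^\top,\qquad
\cR=\spn\{a(w)+a(\bar w):|w|\le2n\}.
\end{equation}
Our main result follows. Its proof is in Appendix~\ref{appA}.

\begin{theorem}\label{main}
Under Assumption~\ref{A}, let a weak or strong DSE be regular for $S$.
\begin{enumerate}
\item The vectors $\tau_{\cO}$ of all $S$-structures span exactly $\cR$. Structures with at most $4n-1$ states already span it.
\item The DSE is first-order $S$-consistent if and only if $T_1+\tau_{\cO}\in\cN$ for every $S$-structure. If $x^*$ is interior to $\Omega_x$, this holds if and only if
\begin{equation}\label{test}
T_1=0\quad\text{and}\quad a(w)+a(\bar w)=0\ \text{ for all words with } |w|\le2n .
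\end{equation}
For any $x^*$, it is necessary that $T_1\in\cN$ and $\cR\subseteq\spn\cN$. It is sufficient that $T_1+e\in\cN$ for all $e\in\cR$ with $\|e\|\le r$.
\item Suppose also that Assumption~\ref{B} holds and that $U_X(\cdot,y^*,z^*)$ is $\alpha$-strongly concave with $\alpha\ge2C_*$. Then the DSE is $S$-consistent if and only if it is first-order $S$-consistent.
\end{enumerate}
\end{theorem}

\begin{remark}
For $S=\emptyset$, every DSE is regular and $\cR=\{0\}$. Part 2) then says that the DSE is an HNE if and only if $T_1\in\cN$. This elementary case answers the question of \cite[Theorem 3.1]{XXH} on polytopes, for any $\Theta$, and without local monotonicity.

The test in \cite{XXH} asks that $T_1=0$ or that $T_1T_2>0$ near $x^*$, where $T_2=\partial\tilde U_X/\partial x$. That test does need a hypothesis excluding jumps. Take $U_X=x-\frac34xy$ and $U_Y=(x-1)y$ on $[0,2]\times[0,1]$. The strong DSE $(1,0)$ has $T_1T_2>0$ on both sides of $x^*$, but it is not an HNE.
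\end{remark}

Two special cases are proved in Appendix~\ref{appA}. The second shows that a sufficiently rich continuous deception set makes first-order consistency automatic.

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{main}.
\begin{enumerate}
\item Let the attackers be scalar and $x^*$ be interior. On $\{X\}\cup\cI$, draw the arcs $X\to i$ if $b_i\ne0$, $j\to i$ if $A_{ij}\ne0$, and $i\to X$ if $c_i\ne0$. The DSE is first-order $S$-consistent if and only if it is an HNE and no directed cycle passes through $X$.
\item Let $S$ contain all followers, let $\theta^*$ be interior to a Euclidean set $\Theta$, and let $f_2$ and $F$ be jointly continuously differentiable. If $\Gamma=\col\{Q_i^\top\J_\theta F_i\}$ has rank $n$, then the DSE is first-order $S$-consistent. In particular, it is an HNE.
\end{enumerate}
\end{corollary}

We next remove regularity. Let $W_S(x)$ be the set of $(y,z)\in\{y^*,\phi(x)\}\times\Omega_z$ in which all followers outside $S$ play their DSE actions. Let $\Lambda$ be the set of tuples of functions $\lambda_i(z_i)=t(\psi_i(z_i)-z_i)$, where $t\ge0$ and each $\psi_i:\Omega_i\to\Omega_i$ is continuous and fixes $z_i^*$.

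\begin{theorem}\label{dual}
Under Assumption~\ref{A}, for every weak or strong DSE, every $S$, and every $x\in\Omega_x$,
\begin{equation}\label{dualeq}
\bar U_S(x)=\inf_{\lambda\in\Lambda}\ \max_{(y,z)\in W_S(x)}\Big\{U_X(x,y,z)+\sum_i\langle F_i(x,y,z),\lambda_i(z_i)\rangle\Big\}.
\end{equation}
Hence the DSE is $S$-consistent if and only if the right side never exceeds $U^*$.
\end{theorem}

The proof is in Appendix~\ref{appB}.

\section{Algorithm design for consistency verification}

Condition \eqref{test} involves exponentially many words, but few of them need to be examined.

\subsection{A polynomial-time test}
For a direction $d$, put
\[
\hat b_i=\col\{b_id,c_i\},\qquad \hat c_i=\col\{c_i,b_id\},\qquad \hat A_{ij}=\diag(A_{ij},A_{ji}^\top),
\]
and let $\xi(w)=\hat A_{i_mi_{m-1}}\cdots\hat A_{i_2i_1}\hat b_{i_1}$. Transposing the contribution of the second block gives
\begin{equation}\label{double}
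\langle a(w)+a(\bar w),d\rangle=\hat c_{i_m}^\top\xi(w).
\end{equation}

\begin{algorithm}[h]
\caption{Testing whether $d\perp\cR$}
\begin{algorithmic}[1]
\State Put all one-letter words in a queue, and set $\mathcal B_i\gets\emptyset$ for $i\in\cI$.
\While{the queue is nonempty}
\State Remove a word $w$, and let $i$ be its last letter.
\If{$\xi(w)\notin\spn\mathcal B_i$}
\State If $\hat c_i^\top\xi(w)\ne0$, \textbf{return} $w$.
\State Add $\xi(w)$ to $\mathcal B_i$, and queue $(w,j)$ for all $j\in\cI\setminus\{i\}$.
\EndIf
\EndWhile
\State \textbf{return} ``pass''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{alg}
Given $\hat A$, $\hat b$, and $\hat c$, Algorithm 1 uses $O(n^3)$ arithmetic operations and passes if and only if $d\perp\cR$. Consequently, under Assumption~\ref{A}, first-order $S$-consistency of a given regular DSE with interior $x^*$ is decidable in polynomial time, provided that the polytopes, the DSE, and the derivatives at the DSE are given as rational data.
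\end{theorem}

\subsection{Limits of verification}
Call a game \emph{elementary} if it satisfies Assumption~\ref{A}, has rational data, box constraints, scalar $x$ and $y$, a single deception parameter, and quadratic follower utilities, and if $U_X=B(x)+f_1(z)x$ with $B$ quadratic and $f_1$ linear.

\begin{theorem}\label{hard}
Let $S$ contain all followers. Consider an elementary game with 19 attackers of dimension at most six, together with a strong DSE that is an HNE. Its $S$-consistency is undecidable in each of the following classes:
\begin{enumerate}
\item the DSE is regular, $x^*$ is an endpoint, and $T_1T_2>0$;
\item $x^*$ is interior, (R1) holds, and exactly one attacker violates (R2);
\item $x^*$ is interior, (R2) holds, and (R1) fails;
\item the DSE is regular, $x^*$ is interior, and both Assumption~\ref{B} and \eqref{test} hold.
\end{enumerate}
In classes 1)--3), first-order $S$-consistency is also undecidable. With arbitrarily many scalar attackers, both problems are coNP-hard in class 1).
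\end{theorem}

Thus no computable test can extend \eqref{test} to all boundary points, or dispense with either regularity condition. Class 4) shows that the curvature hypothesis in Theorem~\ref{main} cannot be deleted. Both theorems of this section are proved in Appendix~\ref{appC}.

\section{Application scenarios}

In this section $S$ contains all followers.

\subsection{Multi-channel attackers}
Consider two stylized games with $x\in[1,3]$, $t=x-2$, and $U_Y=-y$ on $[0,1]$. Each attacker chooses channel intensities in $[-2,2]$ and minimizes their squared distance from given targets.

In the first game, attacker 1 has two channels and attacker 2 has one. The targets of $z_{11}$, $z_2$, and $z_{12}$ are $t$, $z_{11}/2$, and $z_2/2$, and $U_X=x(4z_{12}-2z_2)-t^2$. For every deterministic set of observers, $U^{\cO}(x)=-t^2$. So $x^*=2$ gives a DSE that is an HNE and survives every such set.

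However, $a(1,2)+a(2,1)=-2$, so \eqref{test} fails. Indeed, let attacker 1 observe with probability $1/2$, and let attacker 2 always observe without knowing whether attacker 1 did. Then $U^{\cO}(x)=-xt/4-t^2$, which is positive for small $t<0$.

In the second game, both attackers have two channels. The targets of $z_{11},z_{21},z_{22},z_{12}$ are $t,\ t,\ z_{11}/2,\ -z_{21}/2$, and $U_X=x(z_{12}+z_{22})-t^2$. Influence returns to the defender, since $a(1,2)=1$, but it is cancelled by $a(2,1)=-1$. For every structure, $\E z_{22}=-\E z_{12}=\frac t2\Pr(E_1\cap E_2)$, so the DSE at $x^*=2$ is $S$-consistent. The reversal in \eqref{test} therefore cannot be omitted.

\subsection{Insider-assisted false data injection}
The microgrid model of \cite{XXH} has $x,z_i\in[0,5]$, $y\in[0,1]$, and
\begin{gather*}
U_X=L-x-k_1(1+k_2y)\sum_iz_i,\qquad U_Y=(V-\theta x)y+x,\\
U_{Z_i}=(1+k_2y)z_i-\tfrac12(1+k_3x)z_i^2+\sum_{j\ne i}g_{ij}z_iz_j .
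\end{gather*}
Let $V,k_1,k_2,k_3>0$, and let $(g_{ij})$ be nonnegative with row and column sums below one. Then \emph{a DSE is an HNE if and only if it is $S$-consistent}.

To see this, note that $T_1=-1$, so a DSE that is an HNE has $x^*=0$ and $y^*=1$. The attackers' best-response map has components
\[
\min\Big\{5,\ \Big(1+k_2y+\sum_{j\ne i}g_{ij}z_j\Big)\Big/(1+k_3x)\Big\}.
\]
It is a sup-norm contraction in $z$, is nondecreasing in $(y,z)$, and is nonincreasing in $x$. Hence $z^f=\BR_Z(x,\phi(x))$ satisfies $z^f\le z^*$.

Under any structure we have $y\ge\phi(x)$. The response is the fixed point of the same map, with the numerator conditioned on $\cF_i$ and with value $z_i^*$ off $E_i$. This contraction preserves the set $\{z\ge z^f\}$, so the response lies in that set. Since $U_X$ is nonincreasing in $(y,z)$, we obtain $U^{\cO}(x)\le\tilde U_X(x)\le U^*$. The converse holds in every game.

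\section{Conclusion}
We extended the consistency theory of DSE from the blind structure to all common-prior structures in which each follower sees or misses the action. At a regular interior DSE, first-order consistency is equivalent to the HNE property together with a finite cancellation condition. The same is true of exact consistency under the additional hypotheses of Theorem~\ref{main}. In general there is an exact dual criterion but no decision algorithm.

We have not determined whether the boundary case is decidable for scalar attackers, or how far Assumption~\ref{B} can be weakened. Noisy observation of the action is also outside our model.

\appendices
\section{}\label{appA}
\noindent\textbf{Proof of Lemma~\ref{expand}}

Let $d=x-x^*$. The constants $C$ and $C_\varepsilon$ below are independent of $\cO$ and $d$, and $C$ is independent of $\varepsilon$. A unique maximizer of a linear function on a polytope stays optimal and unique under small perturbations. By (R1), we therefore have $y\equiv y^*$ for small $d$.

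Put $G=\J_zF$, $G_x=\J_xF$, and $K=\prod_iK_i$. Let $\hat v_i=Q_iv_i$ for $i\in\cI$, and $\hat v_i=0$ otherwise. With $\Pi$ now acting on all attackers, \eqref{lin} gives
\[
\hat v=\mathbb P_Kh,\qquad h=\Pi\big((I-\gamma G)\hat v-\gamma G_xd\big).
\]

\emph{Step 1: higher integrability.} Regard random vectors as scalar functions on the product of the probability space with the finite set of coordinates. The linear operator $\mathbb P_K\Pi(I-\gamma G)$ has norm at most $\eta$ on $L^2$. On $L^\infty$ its norm is at most some $C_0$ independent of $\cO$. By the Riesz--Thorin theorem, its norm on $L^p$ is at most $\eta^{2/p}C_0^{1-2/p}$, which is below one for some $p\in(2,4]$. Summing the Neumann series for $\hat v$ gives
\begin{equation}\label{Lp}
\|\hat v\|_p+\|h\|_p\le C\|d\| .
\end{equation}

Under Assumption~\ref{B} we may take $p=4$. Indeed, the sup norms of the blocks of $(\Pi A)^k\Pi bd$ are bounded by the entries of $(\|A_{ij}\|)^k\col\{\|b_id\|\}$. So the Neumann series of \eqref{lin} converges in $L^\infty$, and $\|v\|_\infty\le C\|d\|$.

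\emph{Step 2: a feasible approximation.} Let $\Psi_i(\zeta)=\mathbb P_{\Omega_i}(z_i^*-\gamma F_i^*+\zeta)-z_i^*$. This map is nonexpansive and vanishes at zero. For $i\in S$, it agrees with $\mathbb P_{K_i}$ near zero by \eqref{proj}. Hence $\|\Psi_i(\zeta)-\mathbb P_{K_i}\zeta\|\le C\|\zeta\|^{p/2}$ for all $\zeta$. For $i\notin S$ we have $h_i=0$.

Therefore $u=\Psi(h)$ satisfies $z^*+u\in\cZ$ and $\|u\|\le\|h\|$ pointwise. By \eqref{Lp},
\begin{equation}\label{uv}
\|u-\hat v\|_2\le C\|h\|_p^{p/2}\le C\|d\|^{p/2}.
\end{equation}

\emph{Step 3: the residual.} Write $F(x,y^*,z^*+u)=F^*+Gu+G_xd+\Delta$, and let $s=\|d\|+\|u\|$. By differentiability and compactness, for every $\varepsilon>0$ we have, pointwise,
\begin{equation}\label{rem}
\|\Delta\|\le\varepsilon s+C_\varepsilon s^{p/2}.
\end{equation}
Under Assumption~\ref{B}, this holds with $\varepsilon=0$ and $p=4$. By Lemma~\ref{exist},
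\[
\Phi(z^*+u)-z^*=\Psi\big(\Pi((I-\gamma G)u-\gamma G_xd-\gamma\Delta)\big).
\]
This is within $\eta\|u-\hat v\|_2+\gamma\|\Delta\|_2$ of $u=\Psi(h)$ in $L^2$. Since $\Phi$ is an $\eta$-contraction, \eqref{Lp}--\eqref{rem} show that the true response satisfies
\begin{equation}\label{err}
\|z-z^*-u\|_2\le C\varepsilon\|d\|+C_\varepsilon\|d\|^{p/2}.
\end{equation}

\emph{Step 4: the utility.} Since $U_X$ is Lipschitz in $z$, replacing $z$ by $z^*+u$ in $U^{\cO}(x)$ causes an error of the form \eqref{err}. Next,
\[
U_X(x,y^*,z^*+u)-U_X(x,y^*,z^*)-\langle\nabla_zU_X(x^*,y^*,z^*),u\rangle
\]
obeys a bound of the form \eqref{rem}, because $\nabla_zU_X$ is continuous (Lipschitz under Assumption~\ref{B}). Finally, \eqref{uv} lets us replace $u$ by $\hat v$ in the linear term, whose expectation is then $\langle\tau_{\cO},d\rangle$.

So the left side of \eqref{unif} is at most $C\varepsilon\|d\|+C_\varepsilon\|d\|^{p/2}$. Since $p>2$ and $\varepsilon$ is arbitrary, \eqref{unif} follows.

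Under Assumption~\ref{B}, the bound is $C\|d\|^2$ for small $d$. It extends to $\Omega_x$ with a larger constant, because the left side is bounded. All constants depend on $U_X$ only through $U_X(x,y,z)-U_X(x,y^*,z^*)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{main}}

\emph{Step 1: short words suffice.} Fix $d$. Let $V_i^\ell$ be the span of the vectors $\xi(w)$ over words of length at most $\ell$ that end in $i$. Then
\[
V_i^0=\{0\},\qquad V_i^{\ell+1}=\spn\{\hat b_i\}+\sum_j\hat A_{ij}V_j^\ell .
\]
These spaces increase with $\ell$, and they remain constant once a step changes none of them. Their dimensions sum to at most $2n$, so they are constant from $\ell=2n$ on. By \eqref{double}, $d\perp\cR$ implies $d\perp a(w)+a(\bar w)$ for words of every length.

\emph{Step 2: $\tau_{\cO}\in\cR$.} Let $d\perp\cR$. Replacing $A$ by $tA$ in \eqref{lin} amounts to replacing $M$ by $(1-t)\diag(M_{ii})+tM$. This matrix is $\mu$-coercive for $t\in[0,1]$. The solution $v(t)$ is therefore real-analytic on $[0,1]$. For small $t$, the Neumann series gives
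\begin{equation}\label{series}
\E\,c^\top v(t)=\sum_{m\ge1}t^{m-1}\sum_{|w|=m}\omega(w)\langle a(w),d\rangle,\qquad \omega(w)=\E[\Pi_{i_m}\cdots\Pi_{i_1}1]\ge0 .
\end{equation}
Each $\Pi_i$ is self-adjoint, so $\omega(w)=\omega(\bar w)$. By Step 1, every inner sum vanishes. Analyticity now gives $\langle\tau_{\cO},d\rangle=\E\,c^\top v(1)=0$.

\emph{Step 3: chain structures span $\cR$.} Let $w=(i_1,\dots,i_m)$. We may assume that consecutive letters differ, since otherwise $a(w)=a(\bar w)=0$. Choose $\epsilon_1,\dots,\epsilon_{m-1}\in(0,\frac12)$, and put $\epsilon_0=\epsilon_m=0$.

The \emph{chain structure} of $w$ has the $2m-1$ states $1,\frac32,2,\dots,m$. State $k+\frac12$ has weight $\epsilon_k$, and state $k$ has weight $1-\epsilon_{k-1}-\epsilon_k$. Probabilities are these weights divided by their total $m_\epsilon$. The cell $D_k$ consists of the states within distance $\frac12$ of $k$, and it has weight one.

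For attacker $i$, the cells $D_k$ with $i_k=i$ are disjoint. Let $E_i$ be their union and let $\cF_i$ be the field they generate. Put $E_Y=\emptyset$. If $\nu_k$ is the value of $v_{i_k}$ on $D_k$, then \eqref{lin} becomes
\begin{equation}\label{chain}
\nu_k=b_{i_k}d+\epsilon_{k-1}A_{i_ki_{k-1}}\nu_{k-1}+\epsilon_kA_{i_ki_{k+1}}\nu_{k+1},\qquad
m_\epsilon\langle\tau_{\cO},d\rangle=\sum_kc_{i_k}^\top\nu_k .
\end{equation}

For small $\epsilon$, the last sum is a convergent power series. Its terms correspond to walks on the path $1,\dots,m$, with a factor $\epsilon_k$ for each crossing of the edge $\{k,k+1\}$. For $m\ge2$, exactly two walks cross every edge once, namely the two traversals of the path. The coefficient of $\epsilon_1\cdots\epsilon_{m-1}$ is thus $\langle a(w)+a(\bar w),d\rangle$. For $m=1$, we simply have $\tau_{\cO}=a(w)$.

Suppose that $d$ is orthogonal to $\tau_{\cO}$ for all chains with $m\le2n$. Then each series vanishes on an open set, so all its coefficients vanish and $d\perp\cR$. Together with Step 2, this proves part 1).

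\emph{Step 4: part 2).} Lemma~\ref{expand} gives, uniformly in $\cO$,
\[
U^{\cO}(x)=U^*+\langle T_1+\tau_{\cO},x-x^*\rangle+o(\|x-x^*\|).
\]
If $T_1+\tau_{\cO}\in\cN$ for every $\cO$, the linear term is nonpositive on $\Omega_x$, which proves sufficiency. Otherwise it is positive for some $\cO$ along a segment of $\Omega_x$ issuing from $x^*$, which proves necessity.

The blind structure has $\tau_{\cO}=0$. So the condition forces $T_1\in\cN$ and $\tau_{\cO}\in\spn\cN$ for all $\cO$, and part 1) gives $\cR\subseteq\spn\cN$. The stated sufficient condition follows from $\tau_{\cO}\in\cR$ and $\|\tau_{\cO}\|\le r$. At an interior point $\cN=\{0\}$, and both conditions reduce to \eqref{test}.

\emph{Step 5: part 3).} Lemma~\ref{expand} and strong concavity give, for all $x\in\Omega_x$,
\[
U^{\cO}(x)\le U^*+\langle T_1+\tau_{\cO},x-x^*\rangle+(C_*-\alpha/2)\|x-x^*\|^2 .
\]
Under first-order consistency, the last two terms are nonpositive. The converse is immediate. \hfill$\square$

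\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}}

1) For scalar attackers, $a(w)\ne0$ exactly when $X\to i_1\to\dots\to i_m\to X$ is a closed walk. If there is none, then $\cR=\{0\}$. Otherwise take a shortest such word. If $m=1$, then $a(w)+a(\bar w)=2a(w)\ne0$. If $m\ge2$, minimality forces $b_{i_m}=0$, so $a(\bar w)=0$. In both cases $\cR\ne\{0\}$. Now apply \eqref{test}.

2) The proof of Lemma~\ref{expand} uses neither optimality of $x^*$ nor concavity of $U_X$. We may therefore apply it to the full structure with $(x,\theta)$ in place of $x$. The derivative of $\tilde U_X(x^*,\cdot)$ at $\theta^*$ is then $-c^\top M^{-1}\Gamma$, and it vanishes by optimality. Since $\Gamma$ has rank $n$, we get $c=0$, so every $\tau_{\cO}$ is zero. Optimality of $x^*$ under the full structure now gives $T_1\in\cN$, and Theorem~\ref{main} applies. \hfill$\square$

\section{}\label{appB}
\noindent\textbf{Proof of Theorem~\ref{dual}}

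Let $(y,z)$ be the response under an $S$-structure. It takes values in $W_S(x)$, and $\psi_i(z_i)\in\cZ_i$. By \eqref{VI}, $\E\langle F_i,\lambda_i(z_i)\rangle\ge0$ for every $\lambda\in\Lambda$. Hence $U^{\cO}(x)$ is at most the right side of \eqref{dualeq}, which is therefore finite.

For the reverse inequality, replace the maximum over $W_S(x)$ by a maximum over probability measures $\pi$ on this compact set. These measures form a weakly compact convex set, and $\Lambda$ is a convex cone. The objective is affine and continuous in each of $\pi$ and $\lambda$. By the minimax theorem \cite{Sion}, the infimum and maximum can be exchanged.

Let $\pi$ attain the resulting maximum. Since $\Lambda$ is a cone and the value is finite,
\[
\E_\pi\sum_i\langle F_i,\lambda_i(z_i)\rangle\ge0\quad\text{for all }\lambda\in\Lambda,
\]
and the value equals $\E_\pi U_X$.

Fix $i$ and a vertex $e$ of $\Omega_i$. Take $\lambda_i(z_i)=\chi(z_i)(e-z_i)$, where $\chi:\Omega_i\to[0,1]$ is continuous and $\chi(z_i^*)=0$. Take $\lambda_j=0$ for $j\ne i$. Since $\chi$ is arbitrary,
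\[
\big\langle\E_\pi[F_i\mid z_i],\,e-z_i\big\rangle\ge0\quad\text{almost surely on }\{z_i\ne z_i^*\}.
\]
There are finitely many vertices, so this holds simultaneously for all $e\in\Omega_i$.

On the probability space $(W_S(x),\pi)$, put $E_Y=\{y\ne y^*\}$, $E_i=\{z_i\ne z_i^*\}$, and $\cF_i=\sigma(z_i)$. This is an $S$-structure, and the coordinate map solves \eqref{VI}. By uniqueness, $U^{\cO}(x)=\E_\pi U_X$. \hfill$\square$

\section{}\label{appC}
\noindent\textbf{Proof of Theorem~\ref{alg}}

At most $2n$ words pass the independence test, and all prefixes of such a word also pass it. A returned word thus has length at most $2n$, and \eqref{double} shows that $d\not\perp\cR$.

If the algorithm passes, then $\hat b_i\in\spn\mathcal B_i$ and $\hat A_{ji}\spn\mathcal B_i\subseteq\spn\mathcal B_j$ for all $i,j$. So $\spn\mathcal B_i$ contains $\xi(w)$ for every word ending in $i$. It is also orthogonal to $\hat c_i$, and hence $d\perp\cR$.

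Forming and testing all extensions of one stored vector costs $O(n^2)$ operations by incremental Gaussian elimination. The total is $O(n^3)$. To decide \eqref{test}, check that $T_1=0$ and run the algorithm on the $n_x$ coordinate directions.

The weights $a(w)$ are unchanged if the $Q_i$ are replaced by arbitrary bases, so rational bases may be used. Each computed $\xi(w)$ is a product of at most $2n+1$ rational arrays, and so has polynomial bit length. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{hard}}

\emph{Encoding.} Post's correspondence problem gives pairs of strings and asks whether some nonempty index sequence $u=(u_1,\dots,u_k)$ makes the two concatenations equal. It is undecidable for five pairs \cite{Nea}.

Write the strings with the digits $1$ and $2$, and let $\sigma,\sigma'$ be the base-three values of the two concatenations. Appending pair $\ell$ acts affinely on $(\sigma,\sigma')$. It therefore acts by an integer matrix $G_\ell$ on $(1,\sigma,\sigma',\sigma^2,\sigma\sigma',\sigma'^2)$. For a fixed integer vector $\beta$,
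\[
q(u):=1-(\sigma-\sigma')^2=\beta^\top G_{u_k}\cdots G_{u_1}e_1 .
\]
Thus $q(u)=1$ if $u$ is a solution, and $q(u)\le0$ otherwise.

\emph{The attackers.} Take four scalar attackers $\mathsf s,\mathsf f,+,-$ and fifteen six-dimensional attackers $(\ell,j)$, with $1\le\ell\le5$ and $j\in\mathbb Z/3\mathbb Z$. The nonzero blocks are $b_{\mathsf s}=b_+=b_-=1$ and
\[
A_{(\ell,1),\mathsf s}=\delta G_\ell e_1,\qquad A_{(\ell,j+1),(\ell',j)}=\delta G_\ell,\qquad A_{\mathsf f,(\ell,j)}=\delta\beta^\top .
\]
Choose a rational $\delta>0$ so that the absolute values of the entries of $A$ sum to at most $1/4$. With $t=x-x^*\in[-1,1]$, let
\begin{equation}\label{quad}
U_{Z_i}=-\tfrac12\Big\|z_i-b_it-\sum_jA_{ij}z_j\Big\|^2,
\end{equation}
with every coordinate restricted to $[-2,2]$. Unless stated otherwise, $U_Y=-y$ on $[0,1]$.

Then $F=(I-A)z-bt$ is $\frac34$-strongly monotone, $z^*=0$, and the spectral condition of Assumption~\ref{B} holds. The solution of \eqref{lin} with $d=t$ has all coordinates bounded by $4/3$. It is therefore feasible and is the exact response.

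The words from $\mathsf s$ to $\mathsf f$ along the blocks above are $w_u=(\mathsf s,(u_1,1),\dots,(u_k,k),\mathsf f)$. The Neumann series converges, and as in \eqref{series},
\begin{equation}\label{rho}
\E z_{\mathsf f}=t\rho_{\cO},\qquad \rho_{\cO}=\sum_u\delta^{|u|+1}q(u)\,\omega(w_u).
\end{equation}
If there is no solution, then $\rho_{\cO}\le0$ for every $\cO$.

If $u$ is a solution, take the chain structure of $w_u$. Because the index $j$ advances modulo three, no two attackers influence each other in both directions. The terms containing $\nu_{k+1}$ in \eqref{chain} therefore vanish, and
\[
m_\epsilon\rho_{\cO}=\epsilon_1\cdots\epsilon_{|u|+1}\,\delta^{|u|+1}>0 .
\]
So \emph{a solution exists if and only if $\rho_{\cO}>0$ for some $\cO$}. The events $E_+$ and $E_-$ do not affect $\rho_{\cO}$.

The value $\rho_{\rm full}$ for the full structure is a computable rational number. If it is positive, a solution exists and the instance is decided. We may thus assume $\rho_{\rm full}\le0$. In each game below, this makes $(x^*,0,0)$ a strong DSE with $U^*=0$, and this DSE is an HNE.

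\emph{Class 1).} Take $\Omega_x=[2,3]$, $x^*=2$, and $U_X=x(z_{\mathsf f}+z_+-z_--t)$. Then
\[
U^{\cO}(x)=xt\big(\rho_{\cO}+\Pr(E_+)-\Pr(E_-)-1\big).
\]
Here $T_1=-2$ and $T_2=2(\rho_{\rm full}-1)<0$. The bracket is at most $\rho_{\cO}$, with equality when attacker $+$ always observes and attacker $-$ never does.

\emph{Class 2).} Take $\Omega_x=[1,3]$, $x^*=2$, $U_X=xz_{\mathsf f}$, and $\Omega_{\mathsf s}=[0,2]$. Then $z_{\mathsf s}=\max(t,0)1_{E_{\mathsf s}}$, so $U^{\cO}(x)=x\max(t,0)\rho_{\cO}$.

\emph{Class 3).} Take $\Omega_x=[1,3]$, $x^*=2$, $U_X=xz_{\mathsf f}$, and $U_Y=(x-2)y$, and replace $t$ by $y$ in \eqref{quad}. For $x\le2$, $U^{\cO}(x)=0$. For $x>2$, $U^{\cO}(x)/x$ is the series in \eqref{rho}, with $1_{E_Y}$ in place of $1$ in the definition of $\omega$. These weights are still nonnegative, and they equal $\omega$ if the insider always observes.

\emph{Class 4).} Take $\Omega_x=[-1,1]$, $x^*=0$, and $U_X=xz_{\mathsf f}$. Then $T_1=0$ and $c=0$, so \eqref{test} holds, while $U^{\cO}(x)=x^2\rho_{\cO}$.

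In every class, the DSE is $S$-consistent exactly when Post's problem has no solution. In classes 1)--3), a solution produces a gain that is at least linear in small $t>0$, so first-order consistency fails as well.

\emph{Scalar attackers.} Given a graph and an integer $k\ge1$, it is NP-complete to decide whether some cut has more than $k$ edges \cite{GJS}. Use utilities of the form \eqref{quad}, with $\delta$ chosen as before. Each vertex $i$ is an attacker with target $t$. Each ordered pair $(i,j)$ of adjacent vertices is an attacker with target $\delta(z_i-z_j)$.

Take $\Omega_x=[2,3]$, $x^*=2$, and $U_X=x(\sum z_{(i,j)}-\delta kt)$. The sum vanishes under both the full and the blind structure, so this DSE belongs to class 1). Under any structure,
\[
\E\sum_{(i,j)}z_{(i,j)}=\delta t\sum_{(i,j)}\E\big[1_{E_{(i,j)}}(1_{E_i}-1_{E_j})\big]\le\delta t\,\E\sum_{(i,j)}\max(1_{E_i}-1_{E_j},0)\le\delta t\cdot\mathrm{maxcut}.
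\]
Equality holds when the observers are one side of a maximum cut together with the ordered pairs leaving that side. Hence exact and first-order consistency are both equivalent to $\mathrm{maxcut}\le k$. \hfill$\square$

\end{document}
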